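# Exact worst-case sign errors of simulation-based tests for two-stage adaptive experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage adaptive experiment with two arms, weighted inverse probability weighted (WIPW) statistics have non-normal limits that depend on the signal strength. Niu and Ren (2025) obtain critical values by simulating the limit at zero signal, and show that the resulting one-sided tests have asymptotic level $\alpha$ when the two means are equal. We determine how far this guarantee extends to the one-sided null, under which a rejection may declare the worse arm better. For $\alpha<1/4$ and every weighting exponent $m\in[0,1]$, we compute the exact worst-case asymptotic rejection probability over stage sizes, sampling rules, clipping rates and outcome distributions with bounded fourth moments. For the unnormalized test it is $\alpha$ if $m=1$ and $1/2$ otherwise. For the normalized test it is $\alpha$ if $m\in\{1/2,1\}$ and $\sqrt\alpha$ otherwise. Thus three of the six tests studied by Niu and Ren are valid for the one-sided null, and three are not. With a small pilot, Thompson sampling already drives the error of the unnormalized adaptively weighted test to $1/2$. The exception at $m=1/2$ is particular to two stages: with three, the worst-case error of that normalized test is at least $\sqrt\alpha$.

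## 1 Introduction

A two-stage adaptive experiment uses a pilot to decide how the remaining units are divided between two arms. At the end, the experimenter usually wants to report which arm is better. Such a report is wrong when the arms are tied, and it is also wrong when the other arm is better. The second mistake is called a directional error, or sign error (Kaiser, 1960).

In a non-adaptive experiment the second mistake needs no separate analysis. A negative effect shifts the test statistic to the left, so a tie is the least favorable case. In an adaptive experiment a negative effect also changes the allocation, and with it the scale and shape of the statistic's distribution.

Niu and Ren (2025) describe this dependence for WIPW statistics, which weight each stage in proportion to its size times the $m$-th power of the assignment probability. They study $m\in\{0,1/2,1\}$, with and without normalization, and calibrate the six resulting tests by simulation at zero signal. Their validity theorem concerns equal means.

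We ask whether that theorem can be upgraded to the one-sided null. Table 1 gives the answer for all exponents in $[0,1]$.

| Weighting exponent | Unnormalized test | Normalized test |
|---|---|---|
| $m=1$ | $\alpha$ | $\alpha$ |
| $m=1/2$ | $1/2$ | $\alpha$ |
| any other $m\in[0,1)$, including $m=0$ | $1/2$ | $\sqrt\alpha$ |

*Table 1: Exact worst-case asymptotic rejection probability under the one-sided null, for nominal level $\alpha<1/4$ and under Assumptions 1–3 below.*

At $\alpha=0.05$ the three values are $0.05$, $0.224$ and $0.5$.

### 1.1 Relevant literature

*Normal limits.* Variance-stabilizing weights, which correspond to $m=1/2$, were developed by Luedtke and van der Laan (2016) and Hadad et al. (2021). Zhang et al. (2020) combine batchwise standardized contrasts with fixed weights, as do inverse-normal combination tests (Lehmacher and Wassmer, 1999). With fixed weights, the conditional null rejection probability is increasing in the interim statistic and free of the design, so a tie is least favorable. The WIPW weights depend on the design, and this argument does not apply to them.

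*Calibration by simulation.* Hirano and Porter (2023), Niu and Ren (2025), and van den Akker et al. (2025) obtain critical values from a limit experiment at equal means. Cho et al. (2025) test point nulls by simulation with optimistically chosen nuisance parameters. Recent work on related distortions includes Wang et al. (2026), on the one-sided miscalibration of $z$-tests after bandit sampling, and arXiv:2612.36611, which finds numerically that Type-I error need not be monotone in the common mean. We know of no earlier analysis of whether zero signal is least favorable for WIPW tests.

*Worst-case designs.* Proschan and Hunsberger (1995) and Graf and Bauer (2011) maximize the size of a $z$-test with a fixed critical value over interim adaptations. From them we borrow the idea of choosing the adaptation separately for each interim value. In our problem the critical value is recomputed for every design and the size at a tie is exactly $\alpha$. Burman and Sonesson (2006) observed that weighted statistics can give a few observations a decisive weight, which is also the mechanism in our examples.

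For Gaussian sample means, the first row of Table 1 follows from the classical likelihood ratio identity of Robbins and Siegmund (1974); see also Emerson and Fleming (1990). For that row, our only addition is the extension to uncentered IPW statistics.

### 1.2 Our contributions

1. **Exact worst-case errors.** Theorem 1 proves the upper and lower bounds in Table 1. Its most delicate part is positive: the normalized test with $m=1/2$ is valid for the one-sided null for all stage sizes, all almost everywhere continuous sampling functions, and all outcome distributions satisfying the moment conditions.

2. **Standard sampling rules.** For unnormalized tests with $m<1$, Theorem 2 gives the exact worst-case error at each signal strength. It also shows that the worst case is $2\alpha$ under $\varepsilon$-greedy sampling and $1/2$ under Thompson sampling. For $m=1/2$ under Thompson sampling, Corollary 1 shows that repairing the test with a larger critical value destroys its local power as the pilot fraction shrinks.

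3. **A limit on the number of stages.** Theorem 3 gives three-stage designs under which the normalized test with $m=1/2$ has error arbitrarily close to $\sqrt\alpha$.

### 1.3 Organization of the paper

Section 2 introduces the experiment and the tests. Section 3 states the results, Section 4 works out a numerical example, and Section 5 concludes. All proofs are in the Appendix.

## 2 Data generating procedure and test statistics

### 2.1 Two-stage adaptive data collection

Stage $j\in\{1,2\}$ has $N_j$ units, with $N_j/N=q_j\in(0,1)$ and $q_1+q_2=1$. The potential outcomes are i.i.d. copies of $(Y_N(0),Y_N(1))$, whose law may depend on $N$. In stage $j$, each unit is independently assigned to arm $s\in\{0,1\}$ with probability $p_{j,s}$. Write $(A_u^{(j)},Y_u^{(j)})$ for the observed arm and outcome of unit $u$, and put

$$
\Lambda_u^{(j)}(s)=\frac{\mathbb 1(A_u^{(j)}=s)\,Y_u^{(j)}}{p_{j,s}},\qquad \bar\Lambda^{(j)}(s)=\frac1{N_j}\sum_{u=1}^{N_j}\Lambda_u^{(j)}(s).
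$$

The pilot uses fixed probabilities $p_{1,s}=e_s\in(0,1)$. Its interim statistic is $S_N=\sqrt{N_1}\{\bar\Lambda^{(1)}(0)-\bar\Lambda^{(1)}(1)\}$. The follow-up stage uses

$$
p_{2,0}=\min\{1-l_N,\max\{l_N,f(S_N)\}\},\qquad p_{2,1}=1-p_{2,0},
$$

where $f:\mathbb R\to[0,1]$ is the sampling function and $l_N$ is the clipping rate. Following Niu and Ren, we call $f=\Phi$ Thompson sampling and $f(z)=\mathbb 1(z\ge0)$ the $\varepsilon$-greedy rule.

Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### 2.2 Weighted IPW test statistics

For $m\in[0,1]$, define

$$
w_{j,s}=\frac{q_jp_{j,s}^m}{\sum_i q_ip_{i,s}^m},\qquad \mathrm{WIPW}(s)=\sum_j w_{j,s}\bar\Lambda^{(j)}(s),
$$

$$
\hat V_N(s)=\sum_j\frac{w_{j,s}^2}{N_j^2}\sum_u\{\Lambda_u^{(j)}(s)-\mathrm{WIPW}(s)\}^2 .
$$

Terms with zero weight are omitted. The unnormalized and normalized statistics are $\sqrt N\,T_N$ and $W_N$, where

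$$
T_N=\mathrm{WIPW}(0)-\mathrm{WIPW}(1),\qquad W_N=\frac{T_N}{\{\hat V_N(0)+\hat V_N(1)\}^{1/2}} .
$$

Each test rejects when its statistic exceeds a simulated critical value $\hat k_N$. The signal is $c_N=\sqrt N\{\mathbb EY_N(0)-\mathbb EY_N(1)\}$, and the one-sided null is $c_N\le0$. Left-sided tests are covered by exchanging the arms.

## 3 Theoretical results

### 3.1 General theory: exact worst-case errors

**Assumption 1 (Moments).** We have $\sup_N\mathbb EY_N(s)^4<\infty$. The means converge, the variances converge to $\sigma_s^2>0$, and $c_N\to c\in[-\infty,\infty)$.

**Assumption 2 (Sampling design).** The function $f$ is measurable and continuous almost everywhere, and $l_N\to l\in[0,1/2)$. If $m<1/2$, then $l>0$. If $m=1/2$, then $Nl_N\to\infty$.

**Form of the limit.** Let $c$ be finite, so that the two means have a common limit $\mu$. Put

$$
v_s=\sigma_s^2+\mu^2,\qquad \tau^2=\sum_s\frac{v_s}{q_1e_s},\qquad \theta=\frac c\tau .
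$$

Thus $\theta$ is the signal measured in pilot standard errors. For follow-up probabilities $(p_0,p_1)=(p,1-p)$, let $\lambda_s=q_1e_s^m/(q_1e_s^m+q_2p_s^m)$ be the pilot's weight in arm $s$. Define

$$
\begin{aligned}
C&=\sum_s\frac{\lambda_sv_s}{q_1e_s}, &
U&=\sum_sv_s\Big\{\frac{\lambda_s^2}{q_1e_s}+\frac{(1-\lambda_s)^2}{q_2p_s}\Big\},\\
V&=U-\frac{\mu^2(\lambda_0-\lambda_1)^2}{q_1q_2}, &
D&=U-\mu^2\sum_s\Big\{\frac{\lambda_s^2}{q_1}+\frac{(1-\lambda_s)^2}{q_2}\Big\}.
\end{aligned}\tag{1}
$$

For $m\ge1/2$ these extend continuously to $p\in\{0,1\}$.

If $p$ were fixed in advance, $V$ would be the limiting variance of $\sqrt NT_N$, and $C$ its limiting covariance with the pilot contrast $S_N/\sqrt{q_1}$. The quantity $D$ would be the limit of $N\{\hat V_N(0)+\hat V_N(1)\}$. Set

$$
\beta=\frac{C}{\tau\sqrt V},\qquad \gamma=\frac{\tau}{\sqrt V},\qquad \nu=\sqrt{1-\beta^2}.
$$

Here $0<\beta<1$, because the follow-up stage contributes positive variance. Also $\beta\le\gamma$, because $C\le\tau^2$.

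Let $X\sim N(\theta,1)$ and $Z\sim N(0,1)$ be independent. Evaluate all these quantities at $p(X)=\min\{1-l,\max\{l,f(\sqrt{q_1}\tau X)\}\}$. The limits of the two statistics are

$$
\mathbb T=\sqrt V\,\{\gamma\theta+\beta(X-\theta)+\nu Z\},\qquad \mathbb W=\mathbb T/\sqrt D. \tag{2}
$$

Both have continuous, strictly increasing distribution functions. Let $k$ be the $(1-\alpha)$-quantile of the relevant limit at $\theta=0$. Let $\Pi(\theta)$ be the probability that this limit exceeds $k$ at signal $\theta$.

**Assumption 3 (Calibration at zero signal).** If $c$ is finite, $\hat k_N\to k$ in probability. If $c=-\infty$, $\hat k_N$ is bounded below in probability.

This is the property supplied by the simulation procedure of Niu and Ren (their Algorithm 1 and Theorem 4) as the number of draws grows.

**Proposition 1 (Limiting rejection probability).** *Under Assumptions 1–3, the rejection probability converges to $\Pi(\theta)$ if $c$ is finite, and to $0$ if $c=-\infty$.*

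Call $(q_1,e_0,f,l,\mu,\sigma_0,\sigma_1)$ a *configuration* if it is compatible with Assumptions 1 and 2. Let $\mathcal E_{\mathcal U}(m)$ and $\mathcal E_{\mathcal N}(m)$ be the suprema of $\Pi(\theta)$ over all configurations and all $\theta\le0$, for the unnormalized and the normalized test respectively.

**Theorem 1 (Exact worst-case errors).** *Let $0<\alpha<1/4$ and $m\in[0,1]$. Then*

$$
\mathcal E_{\mathcal U}(m)=\begin{cases}\alpha,& m=1,\\ 1/2,& m\ne1,\end{cases}
\qquad\qquad
\mathcal E_{\mathcal N}(m)=\begin{cases}\alpha,& m\in\{1/2,1\},\\ \sqrt\alpha,&\text{otherwise.}\end{cases}
$$

*The suprema are unchanged if the outcomes are required to be Gaussian and the pilot to be balanced.*

### 3.2 Remarks on the assumptions and results

**Remark 1 (Uniform validity).** Fix a design, and suppose Assumption 3 holds along every subsequence satisfying Assumption 1. A subsequence argument then shows that the three tests with error $\alpha$ have asymptotic level $\alpha$ uniformly over outcome laws with $\mathbb EY(0)\le\mathbb EY(1)$, $\mathbb EY(s)^4\le M$ and $\mathrm{Var}\,Y(s)\ge1/M$.

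**Remark 2 (Relation to Niu and Ren).** Theorem 1 does not contradict their validity theorem, since $\Pi(0)=\alpha$. Our lower bounds also hold within their assumptions. For $m=0$ we use fixed clipping, and for $m=1/2$ we use $l=0$. Our step functions can be made Lipschitz, with $f(-\infty)=0$, by changing them on a set of arbitrarily small Gaussian measure.

**Remark 3 (Why $m=1/2$ is exceptional).** The value $\sqrt\alpha$ arises when one allocation makes the normalized statistic nearly equal to the pilot's $z$-score, while another replaces it by nearly pure follow-up noise. A design can then require two independent $z$-scores to exceed $k$ at a tie, but only one after a very negative pilot.

When $m=1$, the follow-up noise cannot swamp the signal. When $m=1/2$ and $\mu=0$, the pilot contributes the fraction $q_1$ of the variance under every allocation, so the design cannot switch between the two behaviors. Every other exponent allows the switch for suitable stage sizes and clipping rates.

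### 3.3 Dependence on the signal and the sampling rule

**Theorem 2 (Unnormalized tests).** *Let $0<\alpha<1/4$ and $m\in[0,1)$, and put $L_\alpha=\Phi^{-1}(1-2\alpha)$. The following hold for the unnormalized test.*

1. *For every $t>0$, the supremum of $\Pi(-t)$ over all configurations is $\frac12\Phi(t-L_\alpha)$.*
2. *For every $t>0$, its supremum over configurations with the $\varepsilon$-greedy rule is $2\alpha\,\Phi(t)$.*
3. *Consider Thompson sampling with a balanced pilot, and fix any $\mu$ and any $\sigma_0,\sigma_1>0$. The supremum of $\Pi(-t)$ over $q_1$, $l$ and $t>0$ is $1/2$. For $m=1/2$ it is approached with $l=0$ and $q_1\to0$. For $m<1/2$ it is approached with any fixed $q_1$ and $l\to0$.*

In part 3, a clearly inferior arm is almost dropped, yet its few follow-up observations keep a large weight. Their noise overwhelms both the signal and a critical value computed for a tie. Raising the critical value is an expensive remedy.

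**Corollary 1 (Cost of recalibration).** *In the setting of Theorem 2(3), take $m=1/2$ and $l=0$. For each $q_1$, let $k^*$ be any constant with $\sup_{\theta\le0}\mathbb P_\theta(\mathbb T>k^*)\le\alpha$. Then $\mathbb P(\mathbb T>k^*)\to0$ as $q_1\to0$, at every fixed signal $c>0$. In contrast, the normalized test satisfies*

$$\lim_{c\to\infty}\liminf_{q_1\to0}\Pi(c/\tau)=1.$$

### 3.4 Beyond two stages

The definitions in Section 2.2 make sense for any number of stages. Let each later assignment probability be an almost everywhere continuous function of the earlier stagewise IPW contrasts, with values in $[l,1-l]$ for some $l>0$. Calibrate at zero signal as before.

**Theorem 3 (Three stages).** *Let $0<\alpha<1/4$ and $\delta>0$. There are a three-stage design and Gaussian outcomes with $c<0$ for which the normalized test with $m=1/2$ has limiting rejection probability greater than $\sqrt\alpha-\delta$. In this design the probability of assignment to arm $0$ is nondecreasing in each earlier contrast.*

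## 4 A numerical example

Take the unnormalized test with $m=1/2$, $l=0$ and $\alpha=0.05$. Let the pilot be balanced and contain $2\%$ of the units, and let $\mu=0$ and $\sigma_0=\sigma_1$. The follow-up probability is $0$, $1/2$ or $1$ according as $X<-2$, $|X|\le2$ or $X>2$. Measure $\mathbb T$ in units of $\tau$. Then (1) gives $V(1/2)=0.02$ and $V(0)=V(1)\ge25$.

At $\theta=0$, symmetry gives $\mathbb P(\mathbb T>0,\,|X|>2)=\bar\Phi(2)$. Therefore

$$
\mathbb P_0\big(\mathbb T>2\sqrt{0.02}\big)\le2\bar\Phi(2)<0.05,
$$

and so $k<0.283$.

At $\theta=-4$, the statistic coincides with an $N(-4,V(0))$ variable on the event $\{X<-2\}$. Hence

$$
\Pi(-4)\ge\bar\Phi(4.283/5)-\bar\Phi(2)>0.17 .
$$

Here arm $0$ is worse by four pilot standard errors, or about 28 standard errors of a balanced experiment of size $N$. The test nevertheless declares it better with limiting probability above $17\%$. By Theorem 1, the normalized test with the same weights does so with limiting probability at most $5\%$.

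## 5 Conclusion and discussion

For WIPW tests with exponent in $[0,1]$, calibration at zero signal extends to the one-sided null under all two-stage designs in exactly three cases. They are the two tests with $m=1$ and the normalized test with $m=1/2$. Normalization therefore affects validity as well as power. When the sign of the effect will be reported, one of these three tests should be used unless the chosen design has been checked at negative signals.

Two limitations point to further questions.

- **Fixed designs.** Our lower bounds are suprema, approached with unequal stage sizes or small clipping rates. They do not show that the tests fail in the particular equal-stage settings simulated by Niu and Ren. The exact worst case at fixed $q_1$ and $l$ remains open for the tests that can fail.
- **More stages.** Theorem 3 is only a lower bound. We do not know the exact worst case for three or more stages.

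## References

Burman, C.-F. and Sonesson, C. (2006). Are flexible designs sound? *Biometrics* 62, 664–669.

Cho, B., Bibaut, A. and Kallus, N. (2025). Simulation-based inference for adaptive experiments. arXiv:2506.02881.

*Design calibration and finite-sample inference for Bayesian response-adaptive randomization with normal outcomes and unknown variances* (2026). arXiv:2612.36611.

Emerson, S. S. and Fleming, T. R. (1990). Parameter estimation following group sequential hypothesis testing. *Biometrika* 77, 875–892.

Graf, A. C. and Bauer, P. (2011). Maximum inflation of the type 1 error rate when sample size and allocation rate are adapted in a pre-planned interim look. *Statistics in Medicine* 30, 1637–1647.

Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S. and Athey, S. (2021). Confidence intervals for policy evaluation in adaptive experiments. *PNAS* 118(15).

Hirano, K. and Porter, J. R. (2023). Asymptotic representations for sequential decisions, adaptive experiments, and batched bandits. arXiv:2302.03117.

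Kaiser, H. F. (1960). Directional statistical decisions. *Psychological Review* 67, 160–167.

Lehmacher, W. and Wassmer, G. (1999). Adaptive sample size calculations in group sequential trials. *Biometrics* 55, 1286–1290.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44, 713–742.

Niu, Z. and Ren, Z. (2025). Assumption-lean weak limits and tests for two-stage adaptive experiments. arXiv:2505.10747.

Proschan, M. A. and Hunsberger, S. A. (1995). Designed extension of studies based on conditional power. *Biometrics* 51, 1315–1324.

Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. *Journal of the American Statistical Association* 69, 132–139.

van den Akker, R., Werker, B. J. M. and Zhou, B. (2025). Valid post-contextual bandit inference. arXiv:2505.13897.

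Wang, L., Chen, Y. and Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

Zhang, K. W., Janson, L. and Murphy, S. A. (2020). Inference for batched bandits. *NeurIPS* 33.

---

# Appendix: Supplementary Material

## S1 Proof of Proposition 1

For $m\in\{0,1/2,1\}$ the weak limits are due to Niu and Ren. We give the argument for general $m$.

Write $\mu_{s,N}=\mathbb EY_N(s)$ and

$$
R_{j,s}=(N_jp_{j,s})^{-1/2}\sum_u\{\mathbb 1(A_u^{(j)}=s)Y_u^{(j)}-p_{j,s}\mu_{s,N}\}.
$$

Then

$$
\sqrt N\{\mathrm{WIPW}(s)-\mu_{s,N}\}=\frac{\sum_j\sqrt{q_j}\,p_{j,s}^{m-1/2}R_{j,s}}{\sum_jq_jp_{j,s}^m}.\tag{E1}
$$

By Assumption 2, the coefficients are bounded and continuous over the relevant range of probabilities.

Suppose first that $Nl_N\to\infty$. Given the earlier stages, $R_j=(R_{j,0},R_{j,1})$ is a normalized sum of centered i.i.d. vectors. Its covariance matrix $\Omega_j$ has diagonal entries $\mathbb EY_N(s)^2-p_{j,s}\mu_{s,N}^2$ and off-diagonal entry $-\sqrt{p_{j,0}p_{j,1}}\,\mu_{0,N}\mu_{1,N}$. This is the diagonal matrix of outcome variances plus a positive semidefinite matrix, so it is uniformly positive definite.

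The Lyapunov ratio is $O((Nl_N)^{-1/2})$, uniformly in the past. Conditioning stage by stage in the characteristic function shows that the vectors $\Omega_j^{-1/2}R_j$ converge jointly to independent standard normal vectors. Chebyshev's inequality, the fourth-moment bound and (E1) also give

$$
\frac{p_{j,s}}{N_j}\sum_u\{\Lambda_u^{(j)}(s)-\mathrm{WIPW}(s)\}^2=(\Omega_j)_{ss}+o_p(1).
$$

If $m>1/2$ and $l_N$ is arbitrary, apply this argument only to the coordinates with $p_{2,s}\ge N^{-1/2}$. A remaining coordinate contributes $O_p(p_{2,s}^{m-1/2})=o_p(1)$ to (E1) and $O_p(p_{2,s}^{2m-1})=o_p(1)$ to $N\hat V_N(s)$. Its contribution to the limiting expressions is equally negligible.

For finite $c$, the statistic $S_N$ converges to $\sqrt{q_1}\tau X$, which has a density. The continuous mapping theorem therefore applies to $f$. Given $X$, the limit of $\sqrt NT_N$ is Gaussian with mean $c+(C/\tau)(X-\theta)$ and variance $V-C^2/\tau^2$. The variance estimator converges jointly to $D$. This gives (2), and Assumption 3 gives the convergence to $\Pi(\theta)$.

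For $c=-\infty$, both $\sqrt NT_N-c_N$ and $N\hat V_N(s)$ are bounded in probability. Hence both statistics tend to $-\infty$ in probability. ∎

## S2 Useful lemmas and the proofs

Put $\kappa=1/\sqrt V$ for the unnormalized test and $\kappa=\sqrt{D/V}$ for the normalized test. By (2),

$$
\Pi(\theta)=\int\varphi(x-\theta)A_\theta(x)\,dx,\qquad
A_\theta(x)=\bar\Phi\Big(\frac{k\kappa-\beta x-(\gamma-\beta)\theta}{\nu}\Big),\tag{E2}
$$

where the parameters are evaluated at $p(x)$. We record three facts.

- For $\theta\le0$ we have $A_\theta\le A_0$, because $\beta\le\gamma$.
- We have $k>0$. Indeed, the threshold $0$ would give $A_0\ge1/2$ on $[0,\infty)$, and hence a size of at least $1/4>\alpha$.
- The Mills ratio $\bar\Phi/\varphi$ is decreasing, so

$$
\bar\Phi(b)\le\bar\Phi(a)\,e^{-(b^2-a^2)/2}\qquad\text{for }a\le b.\tag{E3}
$$

Write $\rho=\beta\gamma=C/V$. The first lemma identifies the interim values at which a negative signal can increase the rejection probability.

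**Lemma S1 (Pointwise comparison).** *Let $\theta=-t<0$. At every $x$, at least one of the following holds:*

*(a) $\varphi(x-\theta)A_\theta(x)\le\varphi(x)A_0(x)$;*

*(b) $x<-t/2$, $\rho<1$, and $A_\theta(x)\le\bar\Phi\big((k\kappa+\gamma t/2)/\sqrt{1-\rho}\big)$.*

*Proof.* If $x\ge-t/2$, then $\varphi(x-\theta)\le\varphi(x)$ and (a) holds.

Otherwise write $x=-t/2-y$ with $y>0$, so that $\varphi(x-\theta)/\varphi(x)=e^{ty}$. Put

$$
g=\frac{\gamma-\beta}{\nu}\ge0,\qquad K=k\kappa+\frac{\gamma t}2>0,\qquad w=\frac{K+\beta y}{\nu}>0 .
$$

Then $A_0(x)=\bar\Phi(w-gt/2)$ and $A_\theta(x)=\bar\Phi(w+gt/2)$. By (E3), $A_\theta(x)\le e^{-tgw}A_0(x)$. Thus (a) holds if $y\le gw$.

If $y>gw$, then $\nu w=K+\beta y>K+\beta gw$. Since $\nu-\beta g=(1-\rho)/\nu$, this says that $w(1-\rho)>K\nu$. It follows that $\rho<1$. Since $\nu^2=1-\beta^2\ge1-\rho$, it also follows that $w>K/\sqrt{1-\rho}$. Finally, $A_\theta(x)\le\bar\Phi(w)$, which gives (b). ∎

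**Lemma S2 (Variance inequalities).** *The following hold at every admissible $p$.*

1. *For every $m\in[0,1]$, $0\le V-D\le C/2$.*
2. *If $m=1$, then $V\le C$.*
3. *If $m=1/2$, then $V-C\le\bar qD$, where $\bar q=\max\{q_2,1/2\}$.*
4. *If $m=1/2$ and $q_1\le1/2$, then $\beta^2\le q_1$.*

*Proof.* By continuity we may assume $0<p<1$.

*Part 1.* Put $h_s=p_s^me_s^{1-m}$ and $n_s=q_1e_s+q_2h_s$, so that $\lambda_s=q_1e_s/n_s$. From (1),

$$
V-D=2\mu^2\,\frac{q_1e_0e_1+q_2h_0h_1}{n_0n_1},\qquad
C=\sum_s\frac{v_s}{n_s}\ge\mu^2\,\frac{n_0+n_1}{n_0n_1}.
$$

Since $h_s\le mp_s+(1-m)e_s$, we have $h_0+h_1\le1$. Hence $4h_0h_1\le h_0+h_1$, and likewise $4e_0e_1\le e_0+e_1$. The claim follows.

*Part 2.* Here $h_s=p_s$, so $U=\sum_sv_s/n_s=C$. Also $V\le U$.

*Part 3.* Put $r_s=\sqrt{p_s/e_s}$ and $b_s=q_1+q_2r_s$, so that $\lambda_s=q_1/b_s$. Then

$$
U-C=\sum_s\frac{v_sq_2(1-r_s)}{e_sb_s^2},\qquad
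D=\sum_s\frac{v_s-\mu^2e_s(q_1+q_2r_s^2)}{e_sb_s^2}.
$$

The numbers $\lambda_s-q_1=q_1q_2(1-r_s)/b_s$, for $s=0,1$, have a nonpositive product. So $(\lambda_0-\lambda_1)^2\ge\sum_s(\lambda_s-q_1)^2$, and therefore

$$
\bar qD-(V-C)\ge\sum_s\frac{\sigma_s^2\{\bar q-q_2(1-r_s)\}+\mu^2J(e_s,r_s)}{e_sb_s^2},
$$

where

$$
J(e,r)=\bar q\{1-e(q_1+q_2r^2)\}-q_2(1-r)+q_1q_2e(1-r)^2 .
$$

The coefficient of $\sigma_s^2$ is nonnegative. If $r_s\ge1$, all three terms of $J(e_s,r_s)$ are nonnegative, because $e_s(q_1+q_2r_s^2)=q_1e_s+q_2p_s\le1$.

If $r\le1$, put $z=1-r\in[0,1]$. The function $J$ is affine in $e$, with

$$
J(0,r)=\bar q-q_2z\ge0,\qquad J(1,r)=q_2z\{\bar q(2-z)-1+q_1z\}.
$$

The last bracket is affine in $z$. It equals $2\bar q-1\ge0$ at $z=0$ and $\bar q-q_2\ge0$ at $z=1$. Thus $J\ge0$.

*Part 4.* Put $H_s=q_1\sqrt{e_s}+q_2\sqrt{p_s}$ and $B=\sum_s\sqrt{e_sp_s}\le1$. The contributions of the two stages to $V=V^{(1)}+V^{(2)}$ satisfy

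$$
\frac{V^{(1)}}{q_1}=\sum_s\frac{\sigma_s^2}{H_s^2}+\mu^2\Big(\frac{q_1+q_2B}{H_0H_1}\Big)^2,\qquad
\frac{V^{(2)}}{q_2}=\sum_s\frac{\sigma_s^2}{H_s^2}+\mu^2\Big(\frac{q_1B+q_2}{H_0H_1}\Big)^2 .
$$

If $q_1\le q_2$, then $q_1+q_2B\le q_1B+q_2$, so $V^{(1)}\le q_1V$. The covariance $C$ involves only the pilot, so Cauchy–Schwarz gives $C^2\le\tau^2V^{(1)}$. Hence $\beta^2\le q_1$. ∎

For the normalized test, part 1 gives $1-\rho\le\kappa^2\le1$. In particular, when $x\ge k$ we have $(k\kappa-\beta x)/\nu\le k(1-\beta)/\nu\le k$. Thus, for the normalized test,

$$
A_0(x)\ge\bar\Phi(k)\qquad\text{for all }x\ge k.\tag{E4}
$$

## S3 Proof of the upper bounds in Theorems 1 and 2

Fix a configuration and a signal $\theta=-t<0$.

### S3.1 Both tests with $m=1$

By Lemma S2(2), $\rho\ge1$. So case (a) of Lemma S1 holds at every $x$. Integrating gives $\Pi(\theta)\le\Pi(0)=\alpha$.

### S3.2 The normalized test with $m=1/2$

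Lemma S2(3) gives $1-\rho\le\bar q\kappa^2\le\bar q$. Hence $\gamma^2\ge\rho\ge1-\bar q$. At any point in case (b) of Lemma S1, it follows that

$$
A_\theta(x)\le\bar\Phi(\ell),\qquad \ell=\frac{k+\sqrt{1-\bar q}\;t/2}{\sqrt{\bar q}} .
$$

For $y\ge0$, let

$$
\Delta(y)=\varphi(y-t/2)-\varphi(y+t/2)=2\varphi(t/2)\,e^{-y^2/2}\sinh(ty/2).
$$

Consider the difference $\varphi(x-\theta)A_\theta(x)-\varphi(x)A_0(x)$.

- At $x=-t/2-y$, it is nonpositive in case (a). In case (b) it is at most $\Delta(y)A_\theta(x)\le\Delta(y)\bar\Phi(\ell)$.
- At $x=-t/2+y$, it is at most $-\Delta(y)A_0(x)$.

Therefore

$$
\Pi(\theta)-\alpha\le\bar\Phi(\ell)\int_0^\infty\Delta(y)\,dy-\int_0^\infty\Delta(y)A_0(y-t/2)\,dy.\tag{E5}
$$

*Case $q_1\le1/2$.* Here $\bar q=q_2$, and $\beta^2\le q_1$ by Lemma S2(4). For every $x\ge-t/2$,

$$
\frac{k\kappa-\beta x}{\nu}\le\frac{k+\sqrt{q_1}\,t/2}{\sqrt{q_2}}=\ell .
$$

So $A_0(x)\ge\bar\Phi(\ell)$, and the right side of (E5) is nonpositive.

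*Case $q_1>1/2$.* Here $\bar q=1/2$ and $\ell=\sqrt2\,k+t/2$. Put $y_0=k+t/2$. By (E4), the last integral in (E5) is at least $\bar\Phi(k)\int_{y_0}^\infty\Delta$. The function $\sinh(ty/2)/y$ is increasing, so the substitution $y'=\sqrt{y^2+y_0^2}$ gives

$$
\int_{y_0}^\infty\Delta(y')\,dy'\ge e^{-y_0^2/2}\int_0^\infty\Delta(y)\,dy .
$$

On the other hand, $\ell^2-k^2=k^2+\sqrt2\,kt+t^2/4\ge y_0^2$. By (E3), $\bar\Phi(\ell)\le\bar\Phi(k)e^{-y_0^2/2}$. Again the right side of (E5) is nonpositive.

### S3.3 The normalized test with arbitrary $m$

Put $a=\bar\Phi(k)$. Integrating (E4) over $x\ge k$ gives $\alpha\ge a^2$.

Since $\kappa^2\ge1-\rho$, case (b) of Lemma S1 implies $A_\theta(x)\le a$. Consequently,

$$
\varphi(x-\theta)A_\theta(x)\le a\varphi(x-\theta)+\varphi(x)A_0(x)\qquad(x<k).
$$

For $x\ge k$ we have $A_\theta\le A_0$, $A_0\ge a$ and $\varphi(x-\theta)\le\varphi(x)$. Hence

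$$
\varphi(x-\theta)A_\theta(x)\le a\varphi(x-\theta)+\varphi(x)\{A_0(x)-a\}\qquad(x\ge k).
$$

Integration gives $\Pi(\theta)\le a+\alpha-a^2$. The function $a-a^2$ increases on $[0,1/2]$, and $a\le\sqrt\alpha<1/2$. Thus $\Pi(\theta)\le\sqrt\alpha$.

### S3.4 The unnormalized test with arbitrary $m$

Since $k>0$, we have $A_0(x)\le1/2$ for $x\le0$. Let $A^*(x)=\frac12\mathbb 1(x<-L_\alpha)$, so that $\int\varphi A^*=\alpha=\int\varphi A_0$.

The difference $A^*-A_0$ is nonnegative to the left of $-L_\alpha$ and nonpositive to its right. The likelihood ratio $\varphi(x-\theta)/\varphi(x)$ is decreasing. The Neyman–Pearson argument therefore gives

$$
\Pi(\theta)\le\int\varphi(x-\theta)A_0(x)\,dx\le\int\varphi(x-\theta)A^*(x)\,dx=\tfrac12\Phi(t-L_\alpha).
$$

Under the $\varepsilon$-greedy rule, $p(x)$ is constant on $x<0$, so $A_0$ is increasing there. The monotone likelihood ratio gives

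$$
\int_{-\infty}^0\varphi(x-\theta)A_0(x)\,dx\le\Phi(t)\,\mathbb E_0[A_0(X)\mid X<0]=2\Phi(t)\int_{-\infty}^0\varphi(x)A_0(x)\,dx .
$$

On $x\ge0$ we have $\varphi(x-\theta)\le\varphi(x)\le2\Phi(t)\varphi(x)$. Adding the two parts gives $\Pi(\theta)\le2\alpha\Phi(t)$. ∎

## S4 Proof of the lower bounds in Theorems 1 and 2

Since $\Pi(0)=\alpha$, only the values larger than $\alpha$ need proof. Every configuration and finite signal can be realized with Gaussian outcomes.

Take $e_0=e_1=1/2$. Put $Q=q_2/q_1$, $\omega_s=v_s/(v_0+v_1)$ and

$$
G(y)=\frac{1+Qy^{2m-1}}{(1+Qy^m)^2}.
$$

From (1) and $D\le V\le U$,

$$
\frac C{\tau^2}=\sum_s\frac{\omega_s}{1+Q(2p_s)^m},\qquad
\sum_s\frac{\sigma_s^2}{v_0+v_1}G(2p_s)\le\frac V{\tau^2}\le\sum_s\omega_sG(2p_s).\tag{E6}
$$

When $\mu=0$, both inequalities are equalities and $D=V$.

As $Q\to\infty$, we have $G(y)=O(1/Q)$ uniformly on compact subsets of $(0,2]$. For $m<1$, however, $G(2l_Q)$ grows at least like a positive power of $Q$, where

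$$
l_Q=\begin{cases}Q^{-2}/2,&m=0,\\ 0,&m=1/2,\\ Q^{-1/m}/2,&\text{otherwise.}\end{cases}
$$

Indeed, the respective values of $G(2l_Q)$ are $(1+Q^3)/(1+Q)^2$, $1+Q$ and $(1+Q^{(1-m)/m})/4$.

### S4.1 Proof of Theorem 2(1)

Take $\mu=0$, $\sigma_0=\sigma_1$ and $l=l_Q$, and fix $L>L_\alpha$. Let $p(x)=l$ for $x<-L$ and $p(x)=1/2$ otherwise. Send $Q\to\infty$ with $\theta\le0$ fixed.

On $\{X\ge-L\}$ we have $\mathbb T/\tau\to\theta$. On $\{X<-L\}$ we have $\beta\le\gamma\to0$, so the conditional probability of $\mathbb T>\tau$ tends to $1/2$. Thus

$$
\mathbb P_\theta(\mathbb T>\tau)\to\tfrac12\Phi(-L-\theta).
$$

At $\theta=0$ the limit is below $\alpha$, so eventually $k<\tau$. Hence $\liminf\Pi(-t)\ge\frac12\Phi(t-L)$. Letting $L\downarrow L_\alpha$ proves part 1. Letting $t\to\infty$ then gives $\mathcal E_{\mathcal U}(m)=1/2$.

### S4.2 Proof of Theorem 2(2)

Take $\mu=0$ and $l=l_Q$, and let $Q\to\infty$ and $\omega_1\to0$. By (E6), $\gamma(l)\to0$ and $V(1-l)/V(l)\to0$. For fixed $\theta$, the variable $\mathbb T/\sqrt{V(l)}$ therefore converges to $Z\,\mathbb 1(X<0)$.

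At $\theta=0$ this gives $k/\sqrt{V(l)}\to L_\alpha>0$. It follows that $\Pi(-t)\to\Phi(t)\bar\Phi(L_\alpha)=2\alpha\Phi(t)$.

### S4.3 Proof of Theorem 2(3) and Corollary 1

Under Thompson sampling, $p(X)$ is the clipped value of $\Phi(\varsigma X)$, where $\varsigma^2=2(v_0+v_1)$ is fixed. Let $Q\to\infty$ with $l=l_Q$.

At $\theta=0$, the probability $p(X)$ lies in a fixed compact subset of $(0,1)$ with probability arbitrarily close to one. By (E6), $\mathbb T/\tau$ is bounded in probability, so $k/\tau=O(1)$.

Now take $\theta=-t$ with $t=\log Q$. With probability tending to one, $X\le-t/2$. On this event $\Phi(\varsigma X)\le e^{-\varsigma^2t^2/8}$, which is eventually smaller than any fixed power of $1/Q$.

If $m\ne1/2$, it follows that $p(X)=l_Q$. If $m=1/2$, then $2p(X)\le Q^{-2}$, so $G(2p(X))\ge(1+Q)/4$. In either case $\beta\le\gamma=O(Q^{-b})$ for some $b>0$. Thus

$$
A_\theta(X)=\bar\Phi\Big(\frac{\gamma(k/\tau+t)-\beta(X-\theta)}{\nu}\Big)\to\frac12\quad\text{in probability},\tag{E7}
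$$

and $\Pi(-t)\to1/2$.

For $m<1/2$ and fixed $q_1$, we have $G(2l)\asymp l^{2m-1}$ as $l\to0$. The same argument applies with $t=\log(1/l)$.

We turn to Corollary 1. The convergence (E7) holds for any positive critical value that is $O(\tau)$. Hence $k^*/\tau\to\infty$, and in particular $k^*\to\infty$.

At a fixed signal $c$, we have $\theta\to0$ and $\tau^2=O(Q)$. By (E6), $V=O_p(1)$, with a limiting bound that does not depend on $c$. So $\mathbb T=O_p(1)$ and $\mathbb P(\mathbb T>k^*)\to0$.

Finally, $D\le V\le2D$, the second inequality because the variance of a difference is at most twice the sum of the variances. For $c\ge0$, therefore,

$$
\Big|\mathbb W-\frac c{\sqrt D}\Big|\le\sqrt2\,(|X-\theta|+|Z|),\qquad \frac c{\sqrt D}\ge\frac c{\sqrt V}.
$$

The case $c=0$ shows that the normalized critical value stays bounded. The claim about power follows because $V=O_p(1)$. ∎

### S4.4 The normalized test with $m\notin\{1/2,1\}$

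Take $\mu=0$. We first choose a sequence of parameter values with two admissible follow-up probabilities $p'$ and $p''$ such that

$$
\beta(p')\to1,\qquad \gamma(p'')\to0.\tag{E8}
$$

- *If $m<1/2$*, take equal variances and let $Q\to0$. At $p'=1/2$ we have $\beta^2=q_1\to1$. For each $Q$, $G(y)\to\infty$ as $y\to0$. So we can choose $p''=l>0$ small enough that $\gamma(p'')\to0$.
- *If $1/2<m<1$*, take $l=0$, and let $Q\to\infty$ and $\omega_1\to0$. Since $G(0)=1$, at $p'=0$ both $C/\tau^2$ and $V/\tau^2$ tend to $1$. Hence $\beta(p')\to1$. At $p''=Q^{-1/m}/2$ we have $G(2p'')\to\infty$, so $\gamma(p'')\to0$.

Let $k_*>0$ satisfy $\bar\Phi(k_*)=\sqrt\alpha$, and fix $L>0$. Use $p'$ when $-L\le X\le k_*$ and $p''$ otherwise.

At $\theta=0$, (E8) shows that $\mathbb W$ converges to $X$ on the first event and to $Z$ on the second. This limit has a positive density everywhere. For $u\ge k_*$, it exceeds $u$ with probability $\{\Phi(-L)+\sqrt\alpha\}\bar\Phi(u)$. Hence $k\to k_L>k_*$, where

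$$
\bar\Phi(k_L)=\frac{\alpha}{\Phi(-L)+\sqrt\alpha}.
$$

At a fixed signal $\theta=-t$, we have $\mathbb W\to Z$ on $\{X<-L\}$. Therefore

$$
\liminf\Pi(-t)\ge\Phi(t-L)\,\frac{\alpha}{\Phi(-L)+\sqrt\alpha}.
$$

Let $t\to\infty$ and then $L\to\infty$. This gives $\mathcal E_{\mathcal N}(m)\ge\sqrt\alpha$ and completes the proof of Theorem 1. ∎

## S5 Proof of Theorem 3

The argument of Section S1 applies stage by stage to three stages. For $m=1/2$ and $\mu=0$, it gives

$$
\mathbb W=\frac{c+\sigma_0\xi_0/H_0-\sigma_1\xi_1/H_1}{(\sigma_0^2/H_0^2+\sigma_1^2/H_1^2)^{1/2}},\qquad
H_s=\sum_{j=1}^3q_j\sqrt{p_{j,s}},\qquad \xi_s=\sum_{j=1}^3\sqrt{q_j}\,Z_{j,s},
$$

where the $Z_{j,s}$ are independent standard normal variables. The stage-$j$ IPW contrast, multiplied by $\sqrt N$, converges jointly to

$$
c+\frac{\sigma_0Z_{j,0}}{\sqrt{q_jp_{j,0}}}-\frac{\sigma_1Z_{j,1}}{\sqrt{q_jp_{j,1}}}.
$$

For small $\epsilon>0$, take

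$$
q_1=\epsilon^8,\quad q_3=\epsilon,\quad q_2=1-q_1-q_3,\quad l=\epsilon^{20},\quad \sigma_0=1,\quad\sigma_1=\epsilon^{-2}.
$$

Let $p_{1,0}=1/2$ and $p_{2,0}=l$. Let $X_1$ and $X_2$ be the first two contrasts divided by their standard deviations, which are constants of order $\epsilon^{-6}$ and $\epsilon^{-10}$. Fix $L>0$, let $k_*$ be as in Section S4.4, and put

$$
E=\{X_1>-L,\ X_2>k_*\}.
$$

Set $p_{3,0}=1-l$ on $E$ and $p_{3,0}=l$ otherwise. This rule is nondecreasing in both contrasts.

Let $\epsilon\to0$ with $|c|\le\epsilon^{-7}$. Then $\xi_s=Z_{2,s}+o_p(1)$, $X_2=Z_{2,0}+o_p(1)$ and $H_1\to1$. There are two cases.

- Off $E$, $H_0\sim\epsilon^8/\sqrt2$. So $\sigma_0/H_0$ dominates both $\sigma_1/H_1$ and $|c|$, and $\mathbb W=Z_{2,0}+o_p(1)$.
- On $E$, $H_0\sim\epsilon$. So $\sigma_1/H_1$ dominates $\sigma_0/H_0$, and at $c=0$ we have $\mathbb W=-Z_{2,1}+o_p(1)$.

At $c=0$, the limiting law has a positive density everywhere. For $u\ge k_*$, its tail probability is $\{\Phi(-L)+\Phi(L)\sqrt\alpha\}\bar\Phi(u)$. The critical value therefore converges to the number $k_L>k_*$ with

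$$
\bar\Phi(k_L)=\frac{\alpha}{\Phi(-L)+\Phi(L)\sqrt\alpha}.
$$

At $c=-\epsilon^{-7}$, we have $X_1\to-\infty$ in probability, so $\mathbb P(E)\to0$. The rejection probability thus converges to $\bar\Phi(k_L)$, which tends to $\sqrt\alpha$ as $L\to\infty$. Choosing $L$ large and then $\epsilon$ small proves the theorem. ∎
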